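# Repeated 1-node lifting of traveling salesman facets: termination and exponential length

Claude

*Autonomous unpublished manuscript*

The *1-node lifting* of Naddef and Rinaldi extends a tight triangular facet of the Graphical Traveling Salesman Polyhedron to one more node. We ask whether it can be repeated forever, if every step must give a facet and duplications of old nodes are not counted. It cannot: from a facet on $n$ nodes, at most $2^{O(n^4)}$ such steps are possible. The process also terminates when a step may add many nodes, provided the right-hand side is unchanged. These results cover the nontrivial facets of the Symmetric Traveling Salesman Polytope in tight triangular form. They hold because the added nodes, viewed as points of a tight span, lie on at most $n^4$ lines. We then describe a new family of facets of the polytope. It contains lifting sequences of length $2^{\Omega(n)}$, and infinitely many simple facets that remain valid when restricted to 42 suitable nodes.

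*Key words:* Traveling salesman polytope, graphical relaxation, facet, node lifting, tight span.

## 1. Introduction and notation

Let $K_V$ be the complete graph on a finite set $V$ with $|V|\ge3$. A *tour* is a connected spanning multigraph on $V$ with even degrees. The Graphical Traveling Salesman Polyhedron GTSP($V$) is the convex hull of the incidence vectors of the tours. It is full dimensional (Cornuéjols, Fonlupt and Naddef (1985)). The Symmetric Traveling Salesman Polytope STSP($V$) is its face spanned by the Hamiltonian cycles.

We write $c(u,v)$ for the coefficient of the edge $(u,v)$ in an inequality $cx\ge c_0$, and we put $c(u,u)=0$. A tour of length $c_0$ is *extremal*. If $c$ satisfies the triangle inequalities we call it a *metric*, allowing zero distances. A path is *geodesic* if its length is the distance between its ends. A node $z$ is *between* $u$ and $v$ if $c(u,z)+c(z,v)=c(u,v)$. Let $\Delta_c(z)$ be the set of edges $(u,v)$ of $K_{V-z}$ for which this holds.

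Following Naddef and Rinaldi (1993), the inequality is *tight triangular* (TT) if $c$ is a metric and no $\Delta_c(z)$ is empty. It is *simple* if, in addition, all coefficients are positive. It is *nontrivial* if every edge lies in an extremal Hamiltonian cycle. By a *TT facet on $V$* we mean a TT inequality that defines a facet of GTSP($V$). A TT facet has $c_0>0$ and can be scaled to have integer coefficients.

An inequality $c^*x\ge c_0^*$ on $V^*\supseteq V$ is a *node lifting* of $cx\ge c_0$ if $c^*$ and $c$ agree on $K_V$. It is a *1-node lifting* if $|V^*|=|V|+1$. We call a lifting *neutral* if $c_0^*=c_0$. We use Theorem 2.11, Corollary 2.6 and Theorem 4.2 of Naddef and Rinaldi (1993), in the following form.

**Proposition 1.1.** (a) *A nontrivial TT inequality that defines a facet of* STSP($V$) *is a TT facet.*

(b) *For a TT facet, every edge lies in an extremal Hamiltonian cycle.*

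(c) *If a TT facet $c^*x\ge c_0^*$ on $V+z$ is a 1-node lifting of a TT facet on $V$, then the lifting is neutral, and every component of the graph $(V,\Delta_{c^*}(z))$ contains an odd cycle.* □

The converse of (a) is false (Oswald, Reinelt and Theis (2007)). We therefore prove upper bounds for all TT facets, and lower bounds with facets of STSP.

Let $\nu(c)$ be the number of nodes left when nodes at distance zero are identified. A lifting is *proper* if it increases $\nu$. The other liftings, called *zero-liftings*, only duplicate nodes and can be repeated at will. By inspecting an extremal Hamiltonian cycle we see that

$$\nu(c)\le c_0\quad\text{for every TT facet with integer coefficients.}\tag{1.1}$$

Lifting theorems for STSP were given by Grötschel and Padberg (1979), Naddef and Rinaldi (1993) and Queyranne and Wang (1993), among others. They give conditions under which a lifting produces a facet. We ask how far the process can go.

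*Can a facet undergo infinitely many proper 1-node liftings and remain a facet after each of them?*

We have not found this question in the literature. If the right-hand side may grow, infinite sequences of liftings exist, by the edge cloning of Naddef and Rinaldi (1993).

Two earlier works are close to the question. Carr (2004) separates in polynomial time the inequalities lifted from a *backbone* of bounded size, a term that we borrow. Karzanov (1998) shows that a finite rational metric has finitely many primitive extensions exactly when its tight span has dimension at most two. This answers our question for facets with a two-dimensional tight span. It already fails to apply to a facet on eight nodes (Remark 3.5).

In Section 2 we show that the nodes of a facet with a backbone of size $n$ lie on at most $n^4$ lines, whatever the dimension of the tight span. In Section 3 we deduce that every sequence of proper neutral liftings through TT facets is finite. For 1-node liftings starting on $n$ nodes we bound its length by $2^{O(n^4)}$. In Section 4 we introduce the marked comb inequalities and determine which of them define facets. They give sequences of length $2^{\Omega(n)}$, and they show that the size of a backbone does not bound the size of a simple facet.

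## 2. Backbones and tight spans

Throughout this section $cx\ge c_0$ is a TT facet on $V$.

**Definition 2.1.** A set $U\subseteq V$ with $|U|\ge3$ is a *backbone* if every tour of $K_U$ has length at least $c_0$.

Thus, after a neutral lifting of a valid inequality, the old nodes form a backbone. Fix a backbone $U$ and let $n=|U|$. If $d$ is any metric on $V$ that agrees with $c$ on $K_U$, then $dx\ge c_0$ is valid, because skipping the nodes outside $U$ does not lengthen a tour.

The nodes of $U$ cut an extremal Hamiltonian cycle of $K_V$ into $n$ paths, which we call its *arcs*. Replacing each arc by an edge gives a cycle on $U$ of length at least $c_0$. Hence every arc is geodesic, and the cycle on $U$ has length exactly $c_0$.

For $z\in V$ define $p(z)=(c(u,z))_{u\in U}\in\mathbb R^U$.

**Lemma 2.2.** (a) $c(z,z')=\|p(z)-p(z')\|_\infty$ *for all $z,z'\in V$.*

(b) *For all $z\in V-U$ and $y\in U$ there is $y'\in U-y$ such that $z$ is between $y$ and $y'$.*

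**Proof.** By the triangle inequality the norm is at most $c(z,z')$. By Proposition 1.1(b), the edge $(z,z')$ lies on an arc of some extremal Hamiltonian cycle. If $u$ is an end of this arc, then $|c(u,z)-c(u,z')|=c(z,z')$. This proves (a). For (b), take an arc containing the edge $(y,z)$ and let $y'$ be its other end. □

It follows that $p$ maps $V$ isometrically into the *tight span* of $(U,c)$. This is the set of minimal vectors $q\in\mathbb R^U$ with $q_u+q_v\ge c(u,v)$ for all $u,v\in U$. The map $p$ is the standard one of Isbell (1964) and Dress (1984).

The optimality of the cycles restricts the image much further. The reason is the usual exchange of two edges.

**Lemma 2.3.** *Let $H$ be an extremal Hamiltonian cycle containing an edge $(y,y')$ with $y,y'\in U$, oriented from $y$ to $y'$. Let $z$ be an inner node of the arc that runs from $v$ to $v'$. If $z$ is between $y$ and $y'$, then*

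$$c(y,z)=c(y,v)-c(v,z).$$

**Proof.** In the cycle that $H$ induces on $U$, reverse the section from $y'$ to $v$. The length cannot decrease, so

$$c(y,v)+c(y',v')\ge c(y,y')+c(v,v')=[c(y,z)+c(z,v)]+[c(y',z)+c(z,v')].$$

Each bracket is at least the corresponding term on the left. Hence both are equal to these terms. □

A *diagonal* is a line $\{q+t\sigma: t\in\mathbb R\}$ with $q\in\mathbb R^U$ and $\sigma\in\{-1,1\}^U$.

**Theorem 2.4.** *The set $V-U$ can be partitioned into at most $n^2(n-1)^2$ classes, each of which is mapped by $p$ into a diagonal. In particular, $p(V)$ is covered by $n^4$ diagonals.*

**Proof.** Fix $y\in U$. For each $y'\in U-y$ choose an extremal Hamiltonian cycle containing the edge $(y,y')$. For each of its other $n-1$ arcs, form the set of the inner nodes of the arc that are between $y$ and $y'$. We obtain $(n-1)^2$ sets, and they cover $V-U$ by Lemma 2.2(b). By Lemma 2.3, and because arcs are geodesic, any two nodes $z,z'$ of one set satisfy

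$$|c(y,z)-c(y,z')|=c(z,z').\tag{2.1}$$

Now fix an extremal Hamiltonian cycle $H_0$, the same for all $y$. Let $z_1,\dots,z_m$ be the inner nodes of one of its arcs, at distances $t_1\le\dots\le t_m$ from the start of the arc. Then

$$|c(y,z_i)-c(y,z_j)|\le c(z_i,z_j)=|t_i-t_j|\quad\text{for all } i,j.$$

Suppose (2.1) holds for $z_i$ and $z_k$, with $i\le k$. Then there is a sign $\sigma_y$ such that

$$c(y,z_j)=c(y,z_i)+\sigma_y(t_j-t_i)\quad\text{for } i\le j\le k.$$

Apply this to the first and last member on the arc of each of the $(n-1)^2$ sets. We find that $\{1,\dots,m\}$ is covered by at most $(n-1)^2$ intervals, on each of which $c(y,z_j)$ is an affine function of $t_j$ with slope $\pm1$. After shrinking the intervals we may assume that they form a partition.

The common refinement of these partitions, over all $y\in U$, has at most $n(n-1)^2$ intervals. On each of them the points $p(z_j)$ lie on a diagonal. Since $H_0$ has $n$ arcs, the first claim follows. Another $n$ diagonals cover $p(U)$. □

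## 3. Termination

We call a metric *even* on a set $W$ if its values on $W$ are integers and all triangles of $W$ have even length. All cycles of $W$ then have even length. This parity condition is familiar from multiflow theory (see Hirai (2009)). Twice an integer metric is even.

The next lemma controls the denominators of nodes that share a diagonal with old nodes. Its proof uses an odd periodic perturbation, similar in spirit to those of Basu, Hildebrand and Köppe (2015) for the infinite group problem.

**Lemma 3.1.** *Let $cx\ge c_0$ be a TT facet on $V$ with backbone $U$, and let $c$ be even on $W$, where $U\subseteq W\subseteq V$. Suppose that every point of $p(V)$ lies on a diagonal through a point of $p(W)$. Then:*

(a) *$2c$ is integer;*

(b) *if $|V-W|=1$, then $c$ is even on $V$.*

**Proof.** Write $p(z)=p(\bar z)+t_z\sigma_z$, with $\bar z\in W$ and $\sigma_z\in\{-1,1\}^U$. For $z\in W$ choose $\bar z=z$ and $t_z=0$. By Lemma 2.2(a), $c(z,z')$ is the maximum of $2|U|$ terms

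$$K+\alpha t_z+\beta t_{z'},\qquad \alpha,\beta\in\{-1,1\},\tag{3.1}$$

where $K=\pm(c(u,\bar z)-c(u,\bar z'))$ for some $u\in U$. Every such $K$ is an integer congruent to $c(\bar z,\bar z')$ modulo 2.

We claim that $h=0$ is the only vector in $\mathbb R^V$ with the following two properties:

(i) $h_z=0$ whenever $t_z\in\mathbb Z$;

(ii) $\alpha h_z+\beta h_{z'}=0$ whenever $z\ne z'$, $\alpha,\beta\in\{-1,1\}$ and $\alpha t_z+\beta t_{z'}\in\mathbb Z$.

Given such an $h$, move every point $p(z)$ to $p(z)+\varepsilon h_z\sigma_z$. Let $c^\varepsilon$ be the metric given by the maximum-norm distances of the moved points. It agrees with $c$ on $W$, so $c^\varepsilon x\ge c_0$ is valid.

The term (3.1) changes at the rate $\alpha h_z+\beta h_{z'}$. Consider two terms that attain the maximum at $\varepsilon=0$. Their constants $K$ differ by an even integer.

- If they differ in $\alpha$ but not in $\beta$, then $t_z\in\mathbb Z$, and their rates agree by (i). The same holds with the roles of $\alpha$ and $\beta$ exchanged.
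- If they differ in both signs, then $\alpha t_z+\beta t_{z'}\in\mathbb Z$, and both rates vanish by (ii).

So all maximal terms have the same rate, and $c=\frac12(c^\varepsilon+c^{-\varepsilon})$ for small $\varepsilon$. Since $cx\ge c_0$ defines a facet of a full-dimensional polyhedron and $c_0>0$, we get $c^\varepsilon=c$. But $c^\varepsilon(z,\bar z)=|t_z+\varepsilon h_z|$, and so $h_z=0$. This proves the claim.

The vector $h_z=\sin(2\pi t_z)$ satisfies (i) and (ii). Hence all $2t_z$ are integers, and (a) follows from (3.1).

If $V=W+z$ and $t_z\notin\mathbb Z$, the unit vector of $z$ satisfies (i) and (ii), a contradiction. Hence $t_z\in\mathbb Z$. By (3.1), $c(z,w)\equiv c(\bar z,w)+t_z \pmod 2$ for all $w\in W$, and (b) follows. □

**Lemma 3.2.** *Let a TT facet $c^*x\ge c_0$ on $V+z$ be a 1-node lifting of a TT facet that is even on $V$. Then $c^*$ is integer.*

**Proof.** Every edge $(v,v')\in\Delta_{c^*}(z)$ gives an equation $c^*(z,v)+c^*(z,v')=c^*(v,v')$. Take the alternating sum of these equations around an odd cycle through $v$. It shows that $2c^*(z,v)$ is congruent modulo 2 to the length of the cycle, which is even. So $c^*(z,v)$ is an integer. The equations carry integrality to the whole component of $v$. By Proposition 1.1(c), this applies to every component. □

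**Theorem 3.3.** *Let $c^ix\ge c_0$, for $i=0,1,2,\dots$, be TT facets on finite sets $V_0\subseteq V_1\subseteq\cdots$, each a neutral lifting of the preceding one. Then only finitely many of these liftings are proper.*

**Proof.** The set $U=V_0$ is a backbone of all the facets, and their maps $p$ extend one another. Let $Z=\bigcup_i p(V_i)$.

Consider the subsets of $Z$ that have no two points on a common diagonal. By Theorem 2.4 they have at most $|U|^4$ points. Choose a largest one. It is contained in $p(V_k)$ for some $k$, and every point of $Z$ lies on a diagonal through one of its points.

Scale the whole sequence so that $c^k$ is even. By Lemma 3.1(a) with $W=V_k$, the vector $2c^i$ is integer for all $i\ge k$. By (1.1), $\nu(c^i)\le2c_0$ for all these $i$. □

A *descendant* of a TT facet is an inequality obtained from it by a sequence of 1-node liftings in which every inequality is a TT facet. For descendants the bound can be made explicit.

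**Theorem 3.4.** *Let $cx\ge c_0$ be a TT facet on $n$ nodes with integer coefficients. For every descendant $c^*x\ge c_0$, the vector $2^{n^4}c^*$ is integer and $\nu(c^*)\le 2^{n^4}c_0$. Consequently:*

(a) *a sequence leading to a descendant has at most $2^{O(n^4)}$ proper steps;*

(b) *up to renaming the added nodes, there are at most $2^{2^{O(n^5)}}$ simple descendants.*

**Proof.** Let $V_0\subset\dots\subset V_m$ be the node sets of the sequence. All steps are neutral by Proposition 1.1(c). Apply Theorem 2.4 to $c^*$ with backbone $V_0$, and let $k_i$ be the number of classes that meet $V_i$.

We show by induction that $2^{1+k_i}c^*$ is even on $V_i$. This is clear for $i=0$. If the class of the node added at step $i$ meets $V_{i-1}$, apply Lemma 3.1(b). Otherwise $k_i=k_{i-1}+1$, and we apply Lemma 3.2 and double. Since $1+k_m\le n^4$, the vector $2^{n^4}c^*$ is integer. The bound on $\nu(c^*)$ follows from (1.1).

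For (a) and (b) we may choose the scaling. If an extremal tour uses an edge three or more times, two copies can be removed, and so the edge has length zero. Therefore the extremal tours with multiplicities at most 4 span the same space as all extremal tours. By Cramer's rule, some integer scaling has $c_0\le 4^NN!$, where $N=\binom n2$. This gives (a).

By Lemma 2.2(a), a simple descendant is determined by the set $p(V_m)$. This set is contained in a fixed grid of $(2^{n^4}c_0+1)^n$ points, which gives (b). □

**Remark 3.5.** A positive metric extending a given metric is *primitive* if it does not dominate a convex combination of other extensions to the same set. A simple TT facet is a primitive extension of its restriction to any backbone, since all extensions give valid inequalities. Karzanov (1998) proves that a positive rational metric has finitely many primitive extensions if and only if its tight span has dimension at most two.

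Facets need not satisfy this condition. The crown inequality on $\mathbb Z_8$ (Naddef and Rinaldi (1992)) has coefficients $3,4,5,2$ at cyclic distances $1,2,3,4$. The nodes $0,3,6,1,4,7$ have a unique perfect matching of maximum length. By a criterion of Dress (1984), six such nodes force dimension at least three. So this metric has infinitely many primitive extensions, while the facet has only finitely many simple descendants.

## 4. Marked comb inequalities

We now construct facets with many descendants. We start from a comb with two-node teeth and clone the edge of each tooth twice, in the sense of Naddef and Rinaldi (1993). Inequalities of this kind generalize the chain inequalities of Padberg and Hong (1980); see Naddef and Rinaldi (2007). We allow teeth of different heights, which corresponds to nested handles as in Fleischmann (1988) and Naddef (1992). The new ingredient consists of nodes placed along the cloned edges. They force linear relations among the heights.

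### 4.1. Definition and validity

**Definition 4.1.** Let $w_1,\dots,w_r$ be positive numbers with maximum $L$. Assume that each value in this list occurs at least three times, that $L$ occurs an odd number of times, and that every other value occurs an even number of times.

For $j=1,\dots,r$ and $k=1,2,3$, choose a finite set $M_{jk}$ with $\{0,w_j\}\subseteq M_{jk}\subseteq[0,w_j]$. The node set $V$ consists of the triples $(j,k,t)$ with $t\in M_{jk}$. The *marked comb inequality* is $cx\ge c_0$, where $c_0=L+7\sum_j w_j$ and

$$c\big((i,k,s),(j,l,t)\big)=\begin{cases}|s-t| & \text{if } i=j,\ k=l,\\ w_j+|s+t-w_j| & \text{if } i=j,\ k\ne l,\\ w_i+w_j+|s-t| & \text{if } i\ne j.\end{cases}\tag{4.1}$$

The *height* of $(j,k,t)$ is $t$. The nodes with a given $j$ form the *tooth* $T_j$, of height $w_j$. The tooth is *tall* if $w_j=L$. The nodes with given $j$ and $k$ form a *strand*. The ends of a strand are its *bottom* $a$, of height 0, and its *top* $b$, of height $w_j$. Its other nodes are *marks*, and $(a,b)$ is a *strand edge*. Within one tooth we write $a_k,b_k$ for the ends of strand $k$. Let $U$ be the set of all bottoms and tops.

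We shall use the following consequence of (4.1).

(V) *The distance from a fixed node to the node of height $s$ on a fixed strand has the form $\gamma+|s-s_0|$, where $\gamma$ and $s_0$ do not depend on $s$.*

**Lemma 4.2.** *A marked comb inequality is simple and TT. Every tour of $K_U$ has length at least $c_0$, and so the inequality is valid for* GTSP($V$).

**Proof.** The distance between two distinct nodes is positive and at least the difference of their heights. Together with (V), this gives the triangle inequalities for triples with two nodes on one strand.

Distances between different strands of $T_j$ lie in $[w_j,2w_j]$. This settles triples on three strands of one tooth. Next let $u,v$ lie on different strands of $T_j$, and let $z\notin T_j$. Then $c(u,v)\le2w_j\le c(u,z)+c(z,v)$, while $|c(u,z)-c(v,z)|$ is at most the difference of the heights of $u$ and $v$. Triples in three teeth are immediate.

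Finally, a mark is between the ends of its strand. For $l\ne k$, the node $a_k$ is between $b_k$ and $b_l$, and $b_k$ is between $a_k$ and $a_l$. So the inequality is simple and TT.

It remains to consider a Hamiltonian cycle $H$ of $K_U$. Suppose it meets $T_j$ in $m_j\ge1$ paths. It then has $2m_j$ edges leaving $T_j$ and $6-m_j$ edges inside $T_j$. Let $e_j$ of the latter join nodes of equal height. Let $N(t)$ count the edges of $H$ that join different teeth and have their ends on opposite sides of height $t$. Then

$$c(H)=7\sum_j w_j+\int_0^L\Big(N(t)+\sum_{j:\,w_j>t}(m_j-1+e_j)\Big)\,dt .$$

Suppose the integrand vanishes at some $t\in(0,L)$ different from all $w_j$. Then $H$ crosses height $t$ five times in each tooth with $w_j>t$, and nowhere else. The number of these teeth is odd, whereas a cycle crosses a cut an even number of times. So the integrand is at least 1 for almost all $t$. □

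A *standard cycle* is a Hamiltonian cycle of $K_U$ that has length $c_0$ and contains all strand edges. It is *regular* if it passes through every tooth along a path $a_kb_ka_lb_la_mb_m$. Permuting the strands of a tooth preserves both properties.

**Lemma 4.3.** *Every edge of $K_U$ lies in a standard cycle. An edge joining different teeth lies in a regular standard cycle.*

**Proof.** Form a multigraph $G$ on the set of numbers $\{0,w_1,\dots,w_r\}$, with an edge $(0,w_j)$ for each tooth. Its vertices of odd degree are $0$ and $L$. It remains connected when any two edges are deleted.

Let $u\in T_i$ and $v\in T_j$ be nodes of $U$ of heights $s\le t$, with $i\ne j$. Add to $G$ the three edges $(0,s)$, $(s,t)$ and $(t,L)$, some of which may be loops. The edge of $T_i$, the added edge $(s,t)$ and the edge of $T_j$ form a trail. If we replace this trail by one edge, the multigraph is still connected and has even degrees. So there is an Euler circuit that contains the trail.

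This circuit orders and orients the teeth. Pass through each tooth along a path of the form $a_kb_ka_lb_la_mb_m$, in the direction given by the circuit, and join consecutive teeth. Order the strands so that $u$ is joined to $v$. The height differences of the joining edges sum to at most $L$. Hence the cycle has length at most $c_0$, and by Lemma 4.2 it is a regular standard cycle. After permuting strands, such cycles also cover all edges $(a_k,b_l)$ inside a tooth.

For the edge $(a_k,a_l)$ of $T_j$, use the path $b_ka_ka_lb_la_mb_m$, of length $6w_j$. In $G$, replace the edge of $T_j$ by a loop at $w_j$, and add the edge $(w_j,L)$. An Euler circuit again gives a cycle of length at most $c_0$. For the edge $(b_k,b_l)$, exchange tops and bottoms in the path and put the loop at $0$ instead. □

Extremal Hamiltonian cycles of $K_V$ are obtained by inserting the marks geodesically into the edges of a standard cycle. The marks can always be put on their own strand edges. We need two other ways of placing them.

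(P1) Let $a$ be the bottom of a strand, and let $y$ be a top of a tall tooth not containing $a$. Any set of marks of the strand, taken in increasing order, forms a geodesic path from $a$ to $y$.

(P2) Let $z,z'$ lie on different strands. Then these strands have ends $u,u'$ such that $u,z,z',u'$ is geodesic. Here $u=z$ if $z\in U$, and $u'=z'$ if $z'\in U$.

Property (P1) is read from (4.1). For (P2) use (V) twice. If $z$ is a mark, move it away from $z'$ to an end $u$. Then, if $z'$ is a mark, move it away from $u$ to an end $u'$.

By Lemma 4.3 and (P2), every edge between two strands lies in an extremal Hamiltonian cycle. The same holds for an edge within a strand, since (P1) lets us put the intermediate marks on $(a,y)$. So marked comb inequalities are nontrivial.

### 4.2. The facet-defining marked combs

Consider the following conditions on a function $\varphi:V\to\mathbb R$.

(R1) $\varphi(a)=0$ for every bottom $a$.

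(R2) $\varphi(z)=\varphi(z')$ if $z$ and $z'$ have equal heights and lie in different teeth.

Each $w_j$ is the height of several teeth. Hence (R2) gives all tops of $T_j$ a common value $\varphi_j$, which depends only on $w_j$.

(R3) $\varphi(z)+\varphi(z')=\varphi_j$ if $z$ and $z'$ are marks on different strands of $T_j$ whose heights sum to $w_j$.

The height function satisfies these conditions. We call the marked comb *rigid* if every solution is a multiple of the height function.

**Theorem 4.4.** *For a marked comb inequality the following are equivalent:*

(a) *the marked comb is rigid;*

(b) *the inequality defines a facet of* STSP($V$)*;*

(c) *the inequality defines a facet of* GTSP($V$).

**Proof.** Proposition 1.1(a) shows that (b) implies (c).

Assume (c), and let $\varphi$ satisfy (R1)–(R3). Add $\varepsilon\varphi(z)$ to the height of every node $z$. For small $|\varepsilon|$ this gives another marked comb inequality $c^\varepsilon x\ge c_0^\varepsilon$, which is valid by Lemma 4.2. By (R1)–(R3), every absolute value in (4.1) that vanishes at $\varepsilon=0$ continues to vanish. So $(c^\varepsilon,c_0^\varepsilon)$ is affine in $\varepsilon$ near $0$, and (c) forces $c^\varepsilon$ to be a multiple of $c$. The height of a node is its distance from the bottom of its strand. Hence $\varphi$ is a multiple of the height, and (a) holds.

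Now assume (a). The inequality defines a nonempty face of STSP($V$). This face is proper. Otherwise $c$ would be a combination of the degree equations, say $c(u,v)=\lambda_u+\lambda_v$, and the TT property would give $\lambda=0$.

Let $fx=f_0$ hold for all extremal Hamiltonian cycles. To *shift* a node means to add a multiple of its degree equation to $fx=f_0$. We show that shifts turn $f$ into a multiple of $c$.

*Step 1: inserting marks does not change $f$-lengths.* Shift every mark $z$ so that $f(a,z)+f(z,b)=f(a,b)$, where $a,b$ are the ends of its strand.

Fix a strand with marks $z_1,\dots,z_m$ in increasing order, and fix $y$ as in (P1). Put

$$g(z,v)=f(a,z)+f(z,v)-f(a,v),$$

so that $g(z_i,b)=0$ for all $i$. Insert some of the marks, in increasing order, into $(a,b)$ or into $(a,y)$. The $f$-length increases by the sum of $g$ over the edges of the resulting path, its first edge excepted.

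Take a standard cycle through $(a,y)$, and keep the marks of all other strands on their strand edges. Every distribution of $z_1,\dots,z_m$ between $(a,b)$ and $(a,y)$ gives an extremal cycle. So all distributions have the same sum of $g$. We compare the following distributions, in turn, with the one that puts every mark on $(a,b)$.

| Marks placed on $(a,y)$ | Conclusion |
|---|---|
| all | $g(z_m,y)=0$ |
| $z_{i+1},\dots,z_m$ | $g(z_i,z_{i+1})=0$ |
| $z_1,\dots,z_i$ | $g(z_i,y)=0$ |
| $z_{i+1},\dots,z_{k-1}$ | $g(z_i,z_k)=0$ |

Thus inserting any set of marks of the strand into $(a,b)$ or $(a,y)$ leaves the $f$-length unchanged. In particular, every standard cycle has $f$-length $f_0$.

Now let $u,z,z',u'$ be any geodesic path of the form described in (P2). Take a standard cycle through $(u,u')$. Put the marks among $z,z'$ on this edge, and all other marks on their strand edges. With the convention $f(v,v)=0$, we obtain

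$$f(u,z)+f(z,z')+f(z',u')=f(u,u').\tag{4.2}$$

Shifts of nodes of $U$ preserve all conclusions of this step.

*Step 2: the strands of a tooth are interchangeable.* Fix a tooth $T_j$ and a top $y$ of a tall tooth other than $T_j$. Take a regular standard cycle that enters $T_j$ from $y$ at a bottom. Let $y'$ be the node that follows $T_j$.

The complete bipartite graph on the bottoms and tops of $T_j$ has two Hamiltonian cycles through the three strand edges. Together they cover its nine edges. Let $C$ be one of them, and let $(a_k,b_l)\in C$. Replace the passage through $T_j$ by the path $C-(a_k,b_l)$, attached by the edges $(y,a_k)$ and $(b_l,y')$.

The new cycle has $c$-length $c_0$. If $k\neq l$ it is standard. If $k=l$, the marks of strand $k$ can be put on $(a_k,y)$. In both cases Step 1 shows that its $f$-length is $f_0$. Hence

$$f(y,a_k)+f(C)-f(a_k,b_l)+f(b_l,y')$$

does not depend on $C$ or on the chosen edge.

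Taking $k=l$ shows that both cycles $C$ have the same $f$-length. So $f(a_k,b_l)$ is the sum of a term depending on $k$ and a term depending on $l$. After shifts we may assume that

$$f(a_k,b_l)=0\quad\text{for all } k,l, \text{ in every tooth.}\tag{4.3}$$

Let $u\in T_j$ and $v\notin T_j$ be nodes of $U$. In a regular standard cycle through $(u,v)$, exchange the strand of $u$ with the middle strand of $T_j$. Either of the other two strands can be chosen as the middle one. By (4.3), we find that $f(u,v)$ does not depend on which strand of $T_j$ contains $u$.

*Step 3: the values of $f$ on $K_U$.* Let $a'\in T_i$ be a bottom and $q\in T_l$ a top, with $i\ne l$. Let $(a,b)$ be a strand edge of $T_j$ containing neither of them, with $w_j\le w_l$.

Take a regular standard cycle through $(a',q)$ in which $(a,b)$ is the middle strand of its tooth. Remove $a$ and $b$ and join their neighbors. This saves $2w_j$. Then replace $(a',q)$ by the path $a',a,b,q$. This costs

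$$(w_i+w_j)+w_j+2w_l-(w_i+2w_l)=2w_j.$$

The result is a standard cycle, so (4.3) gives

$$f(a',a)+f(b,q)=f(a',q).\tag{4.4}$$

Given $i$ and $j$, possibly equal, choose $q$ in a tall tooth other than $T_i$ and $T_j$. By (4.4) and Step 2, the value $f(a',a)$ on distinct bottoms $a'\in T_i$ and $a\in T_j$ is a number $F_{ij}$ depending only on the teeth. Using the same $q$ for all four pairs of indices gives

$$F_{ii}+F_{jj}=F_{ij}+F_{ji}=2F_{ij}.$$

Shift the bottoms of each $T_j$ by $-F_{jj}/2$ and its tops by $F_{jj}/2$. This preserves Step 2 and (4.4), and it makes $f$ vanish between bottoms.

Equation (4.4) now reads $f(b,q)=f(a',q)$. It holds for every bottom $a'$ outside the tooth of $q$ and every top $b\ne q$ that is not higher than $q$. (If $a'$ and $b$ share a strand, use Step 2 to replace $a'$.) Call the common value $2\varphi(q)$. Tops of equal height receive the same value, because $f(b,q)=f(q,b)$. Write $\varphi_j$ for the value of $\varphi$ on the tops of $T_j$.

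Finally, shift the bottoms of each $T_j$ by $\varphi_j$. The values of $f$ on $K_U$ are now as follows.

| Edge | Value of $f$ |
|---|---|
| bottom and top of $T_j$ | $\varphi_j$ |
| bottoms of $T_i$ and $T_j$, possibly $i=j$ | $\varphi_i+\varphi_j$ |
| bottom of $T_i$ and top of $T_j$, $i\ne j$ | $\varphi_i+2\varphi_j$ |
| tops of $T_i$ and $T_j$, $w_i\le w_j$, possibly $i=j$ | $2\varphi_j$ |

The same table, with $w$ in place of $\varphi$, gives $c$.

*Step 4: the marks.* For a node $z$ on a strand with bottom $a$, put $\varphi(z)=f(a,z)$. This agrees with Step 3 on the tops and satisfies (R1). By Step 1, if $z'$ lies above $z$ on the same strand, then $f(z,z')=\varphi(z')-\varphi(z)$.

Below, $a,b$ denote the ends of the strand of $z$, and $a',b'$ those of the strand of $z'$.

To check (R2), let $z\in T_i$ and $z'\in T_j$ have equal heights, with $i\ne j$. By Step 3 we may assume that $z$ is a mark. If $z'$ is also a mark, apply (4.2) to the geodesic paths $a,z,z',b'$ and $b,z,z',a'$. If $z'$ is a top, apply it to $a,z,z'$ and $b,z,z'$. In both cases the two equations are

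$$f(z,z')=\varphi_i+\varphi_j\pm\big(\varphi(z')-\varphi(z)\big).$$

So $\varphi(z)=\varphi(z')$.

For marks $z,z'$ as in (R3), the paths $a,z,z',a'$ and $b,z,z',b'$ are geodesic. By (4.2),

$$\varphi(z)+f(z,z')+\varphi(z')=2\varphi_j\qquad\text{and}\qquad f(z,z')=\varphi(z)+\varphi(z').$$

This gives (R3).

By rigidity, $\varphi$ is $\mu$ times the height for some real $\mu$. So $f=\mu c$ on $K_U$ and within strands. By (P2) and (4.2), $f=\mu c$ on all remaining edges. This proves (b). □

**Remark 4.5.** Three teeth of height 1 without marks give a facet with an even metric. Adding marks of height $\frac12$ to all three strands of one tooth gives another facet. Adding only one or two of these marks does not. So a neutral lifting cannot always be split into 1-node liftings through facets, and the factor 2 in Lemma 3.1(a) is needed.

### 4.3. Long lifting sequences

Condition (R3) reflects heights in the midpoint of a tooth. Reflections in two teeth of slightly different heights compose to a small translation, which we now iterate.

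Let $L\ge3$ be an integer, and let $w_1=L$ and $w_2=L-1$. For $t=1,\dots,L-2$ in turn, add the four marks

$$(2,1,t),\qquad(2,2,L-1-t),\qquad(1,2,L-1-t),\qquad(1,1,t+1),\tag{4.5}$$

one at a time and in this order.

**Lemma 4.6.** *At any stage of this process, let $\varphi$ satisfy* (R1)–(R3)*, and put $\theta=\varphi_1-\varphi_2$. Suppose that some node of height 1 outside $T_2$ has value $\theta$. Then those marks* (4.5) *that are present have the respective values*

$$t\theta,\qquad\varphi_2-t\theta,\qquad\varphi_2-t\theta,\qquad(t+1)\theta .$$

**Proof.** The first mark $(2,1,1)$ has value $\theta$ by (R2). The value of every later mark follows from that of its predecessor, by (R3) and (R2) alternately. □

**Theorem 4.7.** *For every $m\ge2$, there is a simple TT facet on $26m+44$ nodes that admits $2^{m+2}-8$ successive proper 1-node liftings. Every inequality in this sequence, including the first, is simple and defines a facet of* STSP*. The first one has at least $2^{2^m-2}$ simple descendants, up to renaming the added nodes.*

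**Proof.** Let $L=2^m$. Take three teeth of height $L$, and four teeth of each of the heights $1,2,4,\dots,2^{m-1}$ and $L-1$. Place the following marks.

- For $i=1,\dots,m$, put a mark of height $2^{i-1}$ on each of two strands of one tooth of height $2^i$.
- In a second tall tooth, put marks of heights $1$ and $L-1$ on different strands.

The number of nodes is $6(4m+7)+2m+2=26m+44$.

Let $\varphi$ satisfy (R1)–(R3), and let $\theta$ be its value on the tops of height 1. By (R2), each mark has the value of the tops of its height. By (R3), the tops of height $2^i$ have value $2^i\theta$, and those of height $L-1$ have value $(L-1)\theta$. So the marked comb is rigid.

Let $T_1$ be the third tall tooth, and let $T_2$ be a tooth of height $L-1$. Add the $4(L-2)$ marks (4.5). By Lemma 4.6 the marked comb is rigid after each addition. Lemma 4.2 and Theorem 4.4 now give the sequence.

We may then add marks with any set of heights from $\{1,\dots,L-2\}$ to the third strand of $T_1$, one at a time. Rigidity is preserved by (R2), because $T_2$ has marks of all these heights. The chosen heights can be read from the distances to the bottom of this strand, as no other node is closer to it than $L$. So different sets give different descendants. □

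**Corollary 4.8.** *Let $\ell(n)$ be the largest number of proper steps in a sequence of 1-node liftings through TT facets that starts on $n$ nodes. Then, for large $n$,*

$$2^{\Omega(n)}\le\ell(n)\le2^{O(n^4)}.$$

*The same bounds hold if all the inequalities must be simple and define facets of* STSP.

**Proof.** Use Theorems 3.4 and 4.7. If $n$ is not of the form $26m+44$, start the sequence of Theorem 4.7 at most 25 steps later. □

In Theorem 4.7 we have $c_0=78L-56$, and there are $4L-8$ steps. So the number of steps can be proportional to the right-hand side of the integer inequality we start from.

The last theorem shows that the bound of Theorem 3.4(a) does not extend to all facets with a backbone of $n$ nodes.

**Theorem 4.9.** *For every integer $L\ge3$, there is a simple TT inequality on $4L+36$ nodes that defines a facet of* STSP *and has a backbone of 42 nodes.*

**Proof.** Take three teeth of height $L$, among them $T_1$, and four teeth of height $L-1$, among them $T_2$. Add the marks $(1,2,L-1)$ and $(1,1,1)$, and then all the marks (4.5). There are $42+2+4(L-2)$ nodes.

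Let $\varphi$ satisfy (R1)–(R3). By (R2) the mark $(1,2,L-1)$ has value $\varphi_2$. By (R3) the mark $(1,1,1)$ then has value $\theta=\varphi_1-\varphi_2$. So Lemma 4.6 applies, and it gives the last mark $(1,1,L-1)$ the value $(L-1)\theta$.

By (R2) this value is also $\varphi_2$. Hence $\varphi_2=(L-1)\theta$ and $\varphi_1=L\theta$, and $\varphi$ is $\theta$ times the height. The inequality defines a facet by Theorem 4.4, and $U$ is a backbone by Lemma 4.2. □

Thus the facets with a backbone of bounded size do not reduce to the zero-liftings of finitely many inequalities.

One question is left open. Theorem 3.3 excludes infinite sequences of proper neutral liftings, and Theorem 3.4 bounds the number of simple facets reached one node at a time. We do not know whether a fixed TT facet can have infinitely many simple facet-defining neutral liftings when many nodes are added at once. By Remark 3.5, its tight span would have dimension at least three.
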